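# An Efficient Algorithm for Learning in Linearly Realizable MDPs without a Generative Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online learning in an unknown episodic Markov decision process with adversarial losses. We assume only that the action-value function of every policy is linear in given $d$-dimensional features, with parameter norm at most $B$. The learner observes its trajectory and its total loss, has no generative model, and accesses the actions through a linear optimization oracle. We give a polynomial-time algorithm whose expected regret after $T$ episodes of length $H$ is $O(B(dH)^{5/2}T^{1-c})$, where $c>0$ is an absolute constant. Earlier sublinear regret bounds under this assumption needed a generative model, which they used to run geometric resampling. Our main tool is a calibration procedure that produces usable importance weights even if no state is ever seen twice. The same method gives the first polynomial-time algorithm for finding a near-optimal policy from online interaction when the loss function is fixed. This answers a question left open by Weisz, György and Szepesvári (2023).

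**Keywords:** online learning, Markov decision processes, linear $q^\pi$-realizability, bandit feedback, follow-the-perturbed-leader

## 1 Introduction

This paper is about online learning in an episodic Markov decision process (MDP) with unknown dynamics (see Figure 1). The state space is a disjoint union of layers $\mathcal X_1,\dots,\mathcal X_H$. There are finitely many states and actions, but none of our bounds depends on their number. Every state-action pair has a feature vector $\phi(x,a)\in\mathbb R^d$ of Euclidean norm at most 1. The learner has an *offline optimization oracle*: at the current state $x$ it may submit any $w\in\mathbb R^d$, and it receives a minimizer $a$ of $\phi(x,a)^\top w$ together with $\phi(x,a)$. Ties are broken by a fixed rule.

A *policy* $\pi$ maps states to distributions over actions. For a function $\ell$ of state-action pairs, let $J(\pi,\ell)$ be the expected sum of $\ell$ over an episode played by $\pi$. Let $Q^\pi_\ell(x,a)$ be the expected sum from $(x,a)$ onwards. We call a loss function $\ell$ with values in $[0,1]$ *realizable* if, for every policy $\pi$ and every layer $h$, there is a vector $\theta$ such that

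$$\|\theta\|\le B\qquad\text{and}\qquad Q^\pi_\ell(x,a)=\phi(x,a)^\top\theta\quad\text{for all }x\in\mathcal X_h\text{ and all }a. \tag{1}$$

Here $B\ge1$ is known. This condition is called *linear $q^\pi$-realizability*, or the *linear-Q* assumption. We assume nothing else about the transitions.

> **Parameters:** $d$, $H$, $B$, number of rounds $T$.
> **Fixed and unknown:** the initial distribution and the transition probabilities.
> **In each round $t=1,\dots,T$:**
> 1. The environment picks a realizable loss function $\ell_t$, possibly depending on rounds $1,\dots,t-1$.
> 2. For $h=1,\dots,H$, the learner observes a state $X_h\in\mathcal X_h$ and takes an action $A_h$.
> 3. The learner suffers $G_t=\sum_h\ell_t(X_h,A_h)$ and observes only this sum.
>
> **Figure 1.** Online learning in a linearly realizable MDP with full bandit feedback.

The learner is judged by its expected *regret*

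$$R_T=\max_\pi\ \mathbb E\Big[\sum_{t=1}^T\big(G_t-J(\pi,\ell_t)\big)\Big]. \tag{2}$$

With a single state, this is online linear or combinatorial optimization under full bandit feedback. For the semi-bandit version of that problem, Neu and Bartók (2013) showed that an offline oracle suffices for efficient learning. They combined Follow-the-Perturbed-Leader (FPL; Hannan, 1957; Kalai and Vempala, 2005) with *geometric resampling*, which estimates an importance weight by waiting for an outcome to recur. They proposed two further uses of the method: full bandit feedback, and MDPs for which a generative model is available. Oracle-efficient learning under full bandit feedback with a single state is by now well understood (Ito et al., 2019; Wei, 2026).

The proposal for MDPs was taken up by Neu and Olkhovskaya (2021), who used a matrix form of geometric resampling. Under assumption (1), Luo et al. (2021) proved a regret bound of order $T^{2/3}$, and Dai et al. (2023) improved it to order $\sqrt T$. All of these results use a simulator. Without one, the known results require a *linear MDP*, in which the transition probabilities are themselves linear in $\phi$ (Jin et al., 2020). For that class, Liu et al. (2024) obtained $\sqrt T$ regret inefficiently. Polynomial-time algorithms with this rate were recently given by Liu et al. (2026), Kulkarni et al. (2026) and Levy et al. (2026).

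Assumption (1) is considerably weaker, and it is difficult even when the loss function is fixed. In that case, efficient algorithms are known with a generative model (Lattimore et al., 2020), or with the ability to return to visited states (Yin et al., 2022). Weisz et al. (2023) proved that polynomially many ordinary episodes suffice, and left computational efficiency open. Mhammedi (2024) reduced the problem to cost-sensitive classification, which gives polynomial time when $d$ is constant. There are three obstacles to an efficient algorithm.

- Exploration usually works by rewarding unfamiliar states. Under (1), the value functions of such rewards need not be linear.
- Linearity is retained if the reward is confined to states where the choice of action affects the value. These states are defined through unknown parameters, and the losses that determine them may lie in a part of the MDP that has not been reached yet.
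- A state may never be visited twice, so its importance weight cannot be measured by resampling.

We give a *polynomial-time algorithm with sublinear regret under (1) that uses no generative model* (Theorem 2). It never identifies the states where actions matter. Instead, it attaches a candidate reward function to every state, and ensures that the candidates attached to the states that matter have nearly linear value functions. It then tries the candidates of polynomially many sampled states. To our knowledge, sublinear regret was not known in this setting even with unlimited computation. We also obtain a polynomial-time algorithm for the fixed-loss problem (Theorem 4). Our polynomials have high degree, and we do not improve the known rates for linear MDPs.

## 2 Importance weights by calibration

We begin with an estimation problem that involves no MDP. Suppose we can draw independent copies of a pair $(X,Y)$, where $X$ takes finitely many values and $Y\in\mathbb R^D$ satisfies $\mathbb E\|Y\|^2\le S^2$. Each value $x$ comes with a known positive semidefinite $d\times d$ matrix $W(x)$ of trace at most 1. The *relevance* of $x$ is

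$$r(x)=u^\top W(x)\,u\in[0,1],$$

where $u$ is an unknown vector with $\|u\|\le1$. For relevant $x$, the conditional mean $\mathbb E[Y\mid X=x]$ lies, roughly speaking, in an unknown subspace $U$.

In our application $X$ is a state, and the importance weights of policies at a relevant state are linear functions of this conditional mean. The subspace $U$ consists of the rewards that we are able to optimize. We cannot estimate the conditional mean, because $x$ does not recur. We look for a computable substitute $\psi(x)$ that has the same relevance-weighted averages and is also close to $U$ at relevant states.

Let a finite list $\mathcal V$ of vectors in $\mathbb R^D$ be given. For a function $\psi$ with values in $\mathbb R^D$, put $\bar\psi=\psi/\|\psi\|$, with $\bar\psi=0$ where $\psi=0$. The *factors* of $\psi$ are the following functions with values in $[-1,1]$:

$$1,\qquad \bar\psi_1,\dots,\bar\psi_D,\qquad \operatorname{sign}(w^\top\psi)\quad(w\in\mathcal V).$$

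A *test* of $\psi$ is a function $F(x)=\pm W_{ij}(x)\,s(x)\,e_p$, where $s$ is a factor and $e_p$ is a standard basis vector of $\mathbb R^D$. Every test satisfies $\|F(x)\|\le1$. The following procedure has an accuracy parameter $\alpha>0$.

> **Calibration**
> 1. Set $\psi=0$.
> 2. For every test $F$ of the current $\psi$, estimate $\mathbb E[F(X)^\top(Y-\psi(X))]$ within $\alpha/4$ from fresh samples.
> 3. If the estimate for some $F$ exceeds $3\alpha/4$, replace $\psi$ by $\psi+\frac\alpha2F$ and go to step 2. Otherwise return $\psi$.

The output can be evaluated at any $x$ by replaying the updates. This loop is the standard one from multicalibration and outcome indistinguishability (Hébert-Johnson et al., 2018; Dwork et al., 2021). What is specific to our problem is the choice of tests and part (ii) below.

Throughout the analysis we assume that all estimates have their stated accuracy. Section 3.3 accounts for the samples needed and for the probability of failure. We omit the argument $X$ inside expectations.

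**Lemma 1.** *Calibration stops after at most $4S^2/\alpha^2$ updates, and its output satisfies $\mathbb E\|\psi\|^2\le4S^2$. The following hold for every $u$ with $\|u\|\le1$ and $r=u^\top Wu$.*

*(i) For every factor $s$ of $\psi$, we have $\|\mathbb E[rs(Y-\psi)]\|\le d\sqrt D\,\alpha$.*

*(ii) Let $U$ be a subspace such that $\operatorname{dist}(\mathbb E[fY],U)\le\alpha$ for every function $f$ with $|f|\le r$. Then*

$$\mathbb E[r\operatorname{dist}(\psi,U)]\le\sqrt{4SdD^{3/2}\alpha}.$$

*Proof.* A test used in an update has $\mathbb E[F^\top(Y-\psi)]\ge\alpha/2$. The update therefore lowers $\mathbb E\|Y-\psi\|^2$ by at least $\alpha^2/2-\alpha^2/4=\alpha^2/4$. This quantity starts at $S^2$ or less, which bounds the number of updates. The triangle inequality then gives $\mathbb E\|\psi\|^2\le4S^2$.

At termination, each coordinate of $\mathbb E[W_{ij}s(Y-\psi)]$ is at most $\alpha$ in absolute value. Since $\sum_{i,j}|u_iu_j|\le d$, part (i) follows.

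For part (ii), let $P$ be the orthogonal projection onto $U^\perp$. Apply (i) with $s=\bar\psi_q$ and the hypothesis with $f=r\bar\psi_q$. This gives

$$\big\|P\,\mathbb E[r\bar\psi_q\psi]\big\|\le\big\|P\,\mathbb E[r\bar\psi_qY]\big\|+d\sqrt D\,\alpha\le2d\sqrt D\,\alpha .$$

Summing over $q$, we get

$$\mathbb E[r\,\bar\psi^\top P\psi]=\sum_{q=1}^De_q^\top P\,\mathbb E[r\bar\psi_q\psi]\le2dD^{3/2}\alpha .$$

Finally, $\|P\psi\|^2=(\bar\psi^\top P\psi)\,\|\psi\|$. The Cauchy–Schwarz inequality and $\mathbb E[r\|\psi\|]\le2S$ give the claim. ∎

The procedure uses neither $u$ nor $U$. It can do without them because $r\,\bar\psi^\top P\psi$ is bilinear in the unknown matrices $uu^\top$ and $P$. Polynomially many tests therefore control this nonnegative quantity for all $u$ and $U$ at once.

## 3 An efficient algorithm for learning without a generative model

The algorithm has two phases. The first explores the MDP and ignores the losses. The second runs FPL at the states that the first has covered.

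We write $F(x,\pi)=\sum_a\pi(a|x)F(x,a)$, and we use $\mathbb E^\pi$ and $\mathbb P^\pi$ for an episode played by $\pi$. We rely on the performance difference identity (Kakade and Langford, 2002). For any real-valued $\ell$ and any policies $\pi,\sigma$,

$$J(\pi,\ell)-J(\sigma,\ell)=\sum_{h=1}^H\mathbb E^\pi\big[Q^\sigma_\ell(X_h,\pi)-Q^\sigma_\ell(X_h,\sigma)\big]. \tag{3}$$

**The base policy.** Awerbuch and Kleinberg (2004) give a deterministic procedure that finds a *2-approximate barycentric spanner* of a finite set of vectors. This is a basis of their span, chosen from the set, in which every member of the set has coefficients in $[-2,2]$. The procedure needs a number of linear optimizations and arithmetic operations that is polynomial in the dimension. The span itself can be found first at polynomial cost.

At a state $x$, we apply this procedure to the vectors $(1,\phi(x,a))$. The base policy $\pi_0$ plays uniformly on the resulting actions, of which there are at most $d+1$. Define

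$$\varphi(x,a)=\phi(x,a)-\phi(x,\pi_0),\qquad M(x)=\sum_a\pi_0(a|x)\,\varphi(x,a)\varphi(x,a)^\top .$$

Then $\varphi(x,\pi_0)=0$ and $\operatorname{tr}M(x)\le1$. The spanner coefficients of any action sum to 1, so they also express its centered vector $\varphi(x,a)$. By Cauchy–Schwarz and $2(d+1)\le4d$,

$$|\varphi(x,a)^\top w|\le4d\sqrt{w^\top M(x)w}\qquad\text{for all }x,a,w. \tag{4}$$

**Parameters.** For a target accuracy $\varepsilon\in(0,1]$, set

$$\kappa=32d^3\Big(\frac{BH}{\varepsilon}\Big)^2,\qquad N=4d\sqrt{\kappa H},\qquad\alpha=N^{-16},\qquad\tau=N^{-17},\qquad\lambda=N^{-68}.$$

Thus $N=16\sqrt2\,Bd^{5/2}H^{3/2}/\varepsilon$, and $16\sqrt2>22$. We freely use this to absorb constants and powers of $B,d,H,1/\varepsilon$ into powers of $N$.

**Covers.** A *cover* of layer $h$ consists of a nonempty list $\mathcal P_h$ of at most $N^2$ policies and a symmetric matrix $\Lambda_h$ such that

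$$\Sigma_h+\lambda I\preceq\Lambda_h\preceq\Sigma_h+3\lambda I,\qquad\text{where }\ \Sigma_h=\sum_{\sigma\in\mathcal P_h}\mathbb E^\sigma[M(X_h)]. \tag{5}$$

A state $x\in\mathcal X_h$ is *covered* if $\operatorname{tr}(\Lambda_h^{-1}M(x))\le\kappa$. Put $\xi(x,a)=\Lambda_h^{-1/2}\varphi(x,a)$. Markov's inequality and (4) give

$$\sum_{\sigma\in\mathcal P_h}\mathbb P^\sigma[X_h\text{ is uncovered}]\le\frac d\kappa,\qquad\|\xi(x,a)\|\le4d\sqrt\kappa=\frac N{\sqrt H}\quad\text{for covered }x. \tag{6}$$

A policy is *restricted* if it agrees with $\pi_0$ at all uncovered states.

**Probes.** A *probe of layer $h$ with continuation $\pi$* is the following episode. Follow a uniformly random member of $\mathcal P_h$ until $X_h$ is reached, draw $A_h$ from $\pi_0$, and follow $\pi$ afterwards. The *weight* of the probe is the vector $K=|\mathcal P_h|\,\xi(X_h,A_h)$. The next lemma bounds the bias of estimates built from probes.

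**Lemma 2.** *A probe of layer $h$ satisfies $\mathbb E\|K\|^2\le dN^2$. If a random variable $G$ satisfies $\mathbb E[G\mid X_h,A_h]=\phi(X_h,A_h)^\top\theta+b(X_h)$ for some function $b$, then*

$$\big\|\mathbb E[KG]-\Lambda_h^{1/2}\theta\big\|\le3\sqrt\lambda\,\|\theta\|.$$

*Proof.* We have $\mathbb E\|K\|^2=|\mathcal P_h|\operatorname{tr}(\Lambda_h^{-1}\Sigma_h)\le dN^2$. Since $\mathbb E[K\mid X_h]=0$, terms that depend only on $X_h$ do not contribute to $\mathbb E[KG]$. Hence $\mathbb E[KG]=\Lambda_h^{-1/2}\Sigma_h\theta$. The error is $\|\Lambda_h^{-1/2}(\Lambda_h-\Sigma_h)\theta\|$, which is at most $\lambda^{-1/2}\cdot3\lambda\|\theta\|$ by (5). ∎

Let $\Theta_h$ be the closed symmetric convex hull of all vectors $\theta$ that satisfy (1) on layer $h$ for some realizable loss function and some policy. It lies in the ball of radius $B$ and is used only in the analysis. Call a function $f:\mathcal X_g\to\mathbb R$ *admissible* if there is a $\theta\in\Theta_g$ with

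$$|f(x)|\le\max_a|\varphi(x,a)^\top\theta|\qquad\text{for all }x\in\mathcal X_g.$$

The following is a version of the admissibility lemma of Weisz et al. (2023). We include a proof of the form we need.

**Lemma 3.** *Let $f$ be admissible on layer $g$, let $h<g$, and let $\pi$ be any policy. There is a $\theta'\in2\Theta_h$ such that $\mathbb E^\pi[f(X_g)\mid X_h=x,A_h=a]=\phi(x,a)^\top\theta'$ for all $x\in\mathcal X_h$ and all $a$.*

*Proof.* Write $f(x)=\beta(x)\,\varphi(x,a_x)^\top\theta$ for suitable actions $a_x$ and numbers $\beta(x)\in[-1,1]$. Hold $\beta$ and the actions $a_x$ fixed. The conditional expectation is then linear in $\theta$, and $2\Theta_h$ is compact, convex and symmetric. It therefore suffices to treat the case where $\theta$ represents $Q^\sigma_\ell$ on layer $g$, for a realizable $\ell$ and a policy $\sigma$.

Let $\pi^+$ and $\pi^-$ follow $\pi$ before layer $g$ and $\sigma$ after it. At $x\in\mathcal X_g$, let $\pi^\pm$ play $a_x$ with probability $\max\{\pm\beta(x),0\}$ and follow $\pi_0$ otherwise. The values of these two policies at $x$ differ by exactly $f(x)$. So the conditional expectation in the statement equals $Q^{\pi^+}_\ell-Q^{\pi^-}_\ell$ on layer $h$, and (1) applies to both terms. ∎

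### 3.1 Exploration

We build the covers in stages $g=1,\dots,H$. This layer-by-layer scheme is familiar from block and low-rank MDPs (Misra et al., 2020; Mhammedi et al., 2023).

Fix a stage $g$, and suppose that layers $1,\dots,g-1$ have covers. Within this stage, "restricted" refers only to those layers. Let $D=1+d(g-1)\le dH$. We write vectors of $\mathbb R^D$ in blocks $y=(y_0,y_1,\dots,y_{g-1})$, with $y_0\in\mathbb R$. Represent a restricted policy by

$$v(\pi)=\big(1,\ \mathbb E^\pi[\xi(X_1,A_1)],\ \dots,\ \mathbb E^\pi[\xi(X_{g-1},A_{g-1})]\big).$$

Uncovered states contribute zero to these expectations, so $\|v(\pi)\|\le N$ by (6).

A *pair* $(X,Y)$ for stage $g$ is generated in one episode. Draw $h$ uniformly from $\{0,\dots,g-1\}$.

- If $h=0$, play $\pi_0$ and set $Y=(g,0,\dots,0)$.
- If $h\ge1$, probe layer $h$ with continuation $\pi_0$. Let $Y$ equal $gK$ in block $h$ and zero elsewhere.

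In both cases $X$ is the state reached in layer $g$. By Lemma 2, $\mathbb E\|Y\|^2\le H^2dN^2$, so we may take $S=N^2/2$ in Lemma 1.

We next define the subspace $U$. By the theorem of John (1948), for every compact symmetric convex set $C\subset\mathbb R^d$ there is a centered, possibly degenerate, ellipsoid $\mathcal E$ with $\mathcal E/\sqrt d\subseteq C\subseteq\mathcal E$. Apply this to $C=\Lambda_h^{1/2}\Theta_h$. Let $U_h$ be the span of the semi-axes of $\mathcal E$ of length at least $\tau$. Then

$$\operatorname{dist}(\Lambda_h^{1/2}\theta,U_h)\le\tau\ \text{ for }\theta\in\Theta_h,\qquad\Lambda_h^{-1/2}w\in\frac{\sqrt d}\tau\,\Theta_h\ \text{ for }w\in U_h,\ \|w\|\le1. \tag{7}$$

Set $U=\mathbb R\times U_1\times\dots\times U_{g-1}$. The next lemma shows that $v(\pi)^\top Y$ acts as an importance weight on admissible functions.

**Lemma 4.** *If $f$ is admissible on layer $g$ and $\pi$ is restricted, then*

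$$\big|v(\pi)^\top\mathbb E[f(X)Y]-\mathbb E^\pi[f(X_g)]\big|\le\alpha\qquad\text{and}\qquad\operatorname{dist}\big(\mathbb E[f(X)Y],U\big)\le\alpha .$$

*Proof.* For $h<g$, let $\theta_h\in2\Theta_h$ be given by Lemma 3 for the policy $\pi_0$. Put

$$\vartheta=\big(\mathbb E^{\pi_0}[f(X_g)],\ \Lambda_1^{1/2}\theta_1,\ \dots,\ \Lambda_{g-1}^{1/2}\theta_{g-1}\big).$$

Identity (3) with $\sigma=\pi_0$ gives $\mathbb E^\pi[f(X_g)]=v(\pi)^\top\vartheta$. Lemma 2, applied block by block, gives

$$\|\mathbb E[f(X)Y]-\vartheta\|\le6B\sqrt{H\lambda}\le N^{-33}.$$

Together with $\|v(\pi)\|\le N$, this proves the first claim. The second follows because $\operatorname{dist}(\vartheta,U)\le2\tau\sqrt H\le\alpha/2$ by (7). ∎

To optimize $v(\pi)^\top y$, we use policy search by dynamic programming (Bagnell et al., 2003). Define a reward by $c_y(x,a)=\xi(x,a)^\top y_h$ at covered states of layers $h<g$, and $c_y=0$ elsewhere. For restricted $\pi$ we have $v(\pi)^\top y=y_0+J(\pi,c_y)$.

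> **Plan($y$).** Start with $\hat\pi=\pi_0$. For $h=g-1,\dots,1$:
> 1. Using probes of layer $h$ with continuation $\hat\pi$, compute an estimate $w_h$ within $\alpha$ of $\mathbb E[KG_y]$, where $G_y=\sum_{j>h}c_y(X_j,A_j)$.
> 2. At each covered $x\in\mathcal X_h$, let $\hat\pi$ play the oracle's maximizer of $\xi(x,a)^\top(y_h+w_h)$.
>
> Return $\hat\pi$.

The output is always restricted. It is nearly optimal when $y$ is close to $U$.

**Lemma 5.** *If $\|y\|\le1$ and $\hat\pi=\mathrm{Plan}(y)$, then every restricted $\pi$ satisfies*

$$\big(v(\pi)-v(\hat\pi)\big)^\top y\le N^4\big(\operatorname{dist}(y,U)+\alpha\big).$$

*Proof.* Let $y'$ be the projection of $y$ onto $U$, and let $\Delta=\|y-y'\|$. By (7), on each layer $j<g$ the function $x\mapsto c_{y'}(x,\hat\pi)$ is $\sqrt d/\tau$ times an admissible function.

Fix $h<g$. By Lemma 3, in a probe of layer $h$ we have

$$\mathbb E[G_{y'}\mid X_h=x,A_h=a]=\phi(x,a)^\top\theta\qquad\text{for some }\theta\text{ with }\|\theta\|\le2HB\sqrt d/\tau .$$

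At covered $x\in\mathcal X_h$, it follows that $Q^{\hat\pi}_{c_{y'}}(x,a)$ equals $\xi(x,a)^\top(y_h'+\Lambda_h^{1/2}\theta)$ plus a function of $x$.

By (6), $|G_y-G_{y'}|\le N\Delta$. Also $3\sqrt\lambda\|\theta\|\le\alpha$ by the choice of $\lambda$. Lemma 2 therefore gives

$$\big\|(y_h+w_h)-(y_h'+\Lambda_h^{1/2}\theta)\big\|\le\Delta+\alpha+\sqrt dN^2\Delta+\alpha\le2\sqrt dN^2(\Delta+\alpha).$$

So at a covered state, no action beats that of $\hat\pi$ in $Q^{\hat\pi}_{c_{y'}}$ by more than $4\sqrt{d/H}\,N^3(\Delta+\alpha)$. At uncovered states, $\pi$ and $\hat\pi$ agree. By (3),

$$\big(v(\pi)-v(\hat\pi)\big)^\top y'\le4\sqrt{dH}\,N^3(\Delta+\alpha).$$

Replacing $y'$ by $y$ adds at most $2N\Delta$, and the claim follows. ∎

Algorithm 1 combines these pieces. Its parameter $\delta\in(0,1]$ is the allowed probability of failure.

> **Algorithm 1: Exploration by calibration**
>
> For $g=1,\dots,H$, set $\mathcal P_g=\{\pi_0\}$ and $\hat v(\pi_0)=(1,0,\dots,0)$, and repeat the following *pass*.
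> 1. Estimate $\Sigma_g$ by empirical averages within $\lambda$ in operator norm. Add $2\lambda I$ to obtain $\Lambda_g$.
> 2. Run Calibration on the pairs of stage $g$, with $W(x)=\mathbb I\{x\text{ is uncovered}\}\,M(x)$ and $\mathcal V=\{\hat v(\sigma):\sigma\in\mathcal P_g\}$. Call the output $\psi$.
> 3. Draw $m=\lceil\alpha^{-1}\log(2HN^2/\delta)\rceil$ fresh pairs. For the state $x$ of each pair, compute $\hat\pi=\mathrm{Plan}(\bar\psi(x))$ and an estimate $\hat v(\hat\pi)$ within $\alpha$ of $v(\hat\pi)$.
> 4. Let $\Gamma=\alpha^2I+\sum_{\sigma\in\mathcal P_g}\hat v(\sigma)\hat v(\sigma)^\top$. If some policy from step 3 has $\hat v(\hat\pi)^\top\Gamma^{-1}\hat v(\hat\pi)>1$, append one such policy to $\mathcal P_g$ and start a new pass. Otherwise end the stage with the cover $(\mathcal P_g,\Lambda_g)$.

For a policy $\pi$, let $\pi^\circ$ be the restricted policy that agrees with $\pi$ at all covered states.

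**Theorem 1.** *With probability at least $1-\delta$, Algorithm 1 returns covers of all layers such that*

$$|J(\pi^\circ,\ell)-J(\pi,\ell)|\le\varepsilon$$

*holds simultaneously for every policy $\pi$ and every realizable loss function $\ell$.*

*Proof.* We first bound the length of the lists. Suppose $\mathcal P_g$ has $n\le N^2+1$ members. Each appended policy at least doubled $\det\Gamma$, and all estimates satisfy $\|\hat v\|\le2N$. Hence

$$2^{n-1}\le\big(1+4nN^2/\alpha^2\big)^D\le N^{37D}.$$

Since $D\le N/22$ and $\log_2N\le N/4$, this gives $n\le N^2/2$. The list grows by one policy at a time, so it never exceeds this length. By induction on $g$, every stage ends with a cover, and there are at most $HN^2$ passes in total.

Next we examine the stopping rule. In a given pass, call $x\in\mathcal X_g$ *bad* if

$$\max_{\pi\text{ restricted}}v(\pi)^\top\psi(x)>\sum_{\sigma\in\mathcal P_g}|\hat v(\sigma)^\top\psi(x)|+N^4\operatorname{dist}(\psi(x),U)+2N^4\alpha\|\psi(x)\|. \tag{8}$$

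Let $x$ be a state drawn in step 3 of the last pass of a stage, and put $y=\bar\psi(x)$. Its policy $\hat\pi$ has $\hat v(\hat\pi)^\top\Gamma^{-1}\hat v(\hat\pi)\le1$, so

$$v(\hat\pi)^\top y\le\alpha+\sqrt{y^\top\Gamma y}\le2\alpha+\sum_{\sigma\in\mathcal P_g}|\hat v(\sigma)^\top y|.$$

Combining this with Lemma 5 and multiplying by $\|\psi(x)\|$ shows that $x$ is not bad.

The set of bad states is determined before step 3. If it has probability greater than $\alpha$, then all $m$ draws miss it with probability at most $\delta/(2HN^2)$. By Theorem 3 below, all estimates are accurate with probability at least $1-\delta/2$. So with probability at least $1-\delta$, all estimates are accurate and the last pass of every stage satisfies

$$\mathbb P[X\text{ is bad}]\le\alpha. \tag{9}$$

The rest of the argument is deterministic on this event.

Consider the last pass of stage $g$. Fix any $\theta\in\Theta_g$ and put

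$$r(x)=\mathbb I\{x\text{ is uncovered}\}\ \theta^\top M(x)\theta/B^2 .$$

This is the relevance function of Lemma 1 for $u=\theta/B$. We have $r\le\sqrt r\le\max_a|\varphi(\cdot,a)^\top\theta|$, so every $f$ with $|f|\le r$ is admissible. Lemma 4 thus supplies the hypothesis of Lemma 1(ii). With $S=N^2/2$ we obtain

$$\mathbb E\|\psi\|^2\le N^4\qquad\text{and}\qquad\mathbb E[r\operatorname{dist}(\psi,U)]\le N^2\sqrt\alpha. \tag{10}$$

For every factor $s$ and every restricted $\pi$, Lemmas 1(i) and 4 give

$$\Big|\mathbb E\big[rs\,v(\pi)^\top\psi\big]-\mathbb E^\pi\big[r(X_g)s(X_g)\big]\Big|\le Nd\sqrt D\,\alpha+\alpha\le N^2\alpha. \tag{11}$$

Apply (11) to each $\sigma\in\mathcal P_g$ with $s=\operatorname{sign}(\hat v(\sigma)^\top\psi)$. Since $\|\hat v(\sigma)-v(\sigma)\|\le\alpha$ and $\mathbb E\|\psi\|\le N^2$, we get

$$\mathbb E\big[r\,|\hat v(\sigma)^\top\psi|\big]\le\mathbb P^\sigma[X_g\text{ is uncovered}]+2N^2\alpha .$$

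By (6), these terms sum to at most $d/\kappa+2N^4\alpha$.

Now let $\pi$ be any restricted policy, and apply (11) with $s=1$. On states that are not bad, bound $v(\pi)^\top\psi$ by the right-hand side of (8). On bad states, bound it by $N\|\psi\|$, and use (9), (10) and Cauchy–Schwarz. This yields

$$\begin{aligned}\mathbb E^\pi[r(X_g)]&\le\mathbb E\big[r\,v(\pi)^\top\psi\big]+N^2\alpha\\
&\le\Big(\frac d\kappa+2N^4\alpha\Big)+N^6\sqrt\alpha+2N^6\alpha+N^3\sqrt\alpha+N^2\alpha\\
&\le\frac d\kappa+\frac7{N^2}\le\frac{2d}\kappa ,\end{aligned}$$

where the last step uses $\kappa\le N^2/16$. By (4) and Jensen's inequality,

$$\mathbb E^\pi\Big[\mathbb I\{X_g\text{ is uncovered}\}\max_a|\varphi(X_g,a)^\top\theta|\Big]\le4dB\sqrt{2d/\kappa}=\frac\varepsilon H. \tag{12}$$

This holds for every $g$, every $\theta\in\Theta_g$ and every restricted $\pi$.

Finally, take any policy $\pi$ and any realizable $\ell$. Let $\theta_g\in\Theta_g$ represent $Q^\pi_\ell$ on layer $g$. By (3),

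$$J(\pi^\circ,\ell)-J(\pi,\ell)=-\sum_{g=1}^H\mathbb E^{\pi^\circ}\Big[\mathbb I\{X_g\text{ is uncovered}\}\,\varphi(X_g,\pi)^\top\theta_g\Big].$$

Applying (12) to $\pi^\circ$ bounds each term by $\varepsilon/H$ in absolute value. ∎

Every stage uses the same parameters. Errors do not compound across layers because each stage compares only with restricted policies, for which Lemmas 4 and 5 have errors far below $\varepsilon$.

### 3.2 Regret

The second phase runs an online learner at every covered state, as in Even-Dar et al. (2009). With FPL, all learners of a layer share one vector of cumulative loss estimates.

> **Algorithm 2: FPL with probes**
>
> Set $\gamma=\delta=\varepsilon/H$ and $\eta=T^{-1/2}$. Run Algorithm 1, and set $\hat L_1=\dots=\hat L_H=0$. In each remaining round $t$:
> 1. Draw independent standard Gaussian vectors $Z_1,\dots,Z_H\in\mathbb R^d$.
> 2. Let $\pi_t$ be the restricted policy that plays the oracle's minimizer of $\xi(x,a)^\top(\eta\hat L_h-Z_h)$ at each covered $x\in\mathcal X_h$.
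> 3. With probability $1-\gamma$, play $\pi_t$. Otherwise choose $h$ uniformly, probe layer $h$ with continuation $\pi_t$, and set $\hat\ell_{t,h}=(H/\gamma)KG_t$. All other estimates $\hat\ell_{t,j}$ of this round are zero.
> 4. Add $\hat\ell_{t,h}$ to $\hat L_h$ for every $h$.

**Theorem 2.** *Let $T_0$ bound the number of episodes used by Algorithm 1. Against any non-oblivious environment, the regret of Algorithm 2 satisfies*

$$R_T\le HT_0+N^7\sqrt T+4\varepsilon T .$$

*In particular, there is an absolute constant $c>0$ such that the choice $\varepsilon=\min\{1,Bd^{5/2}H^{3/2}T^{-c}\}$ gives*

$$R_T=O\big(B(dH)^{5/2}\,T^{1-c}\big).$$

*Proof.* Exploration contributes at most $HT_0$ to the regret, and its failure contributes at most $\delta HT=\varepsilon T$. Condition on a successful run of Algorithm 1. All sums over $t$ below range over the second phase.

Let $p_t$ be the policy obtained by averaging $\pi_t$ over the perturbations. The perturbations are independent across layers, so playing $\pi_t$ generates the same trajectory law as playing $p_t$. Let $\theta_{t,h}$ represent $Q^{p_t}_{\ell_t}$ on layer $h$, and let $\mathbb E_t$ condition on the past and on $\ell_t$.

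In a probe of layer $h$, the action $A_h$ is independent of the earlier losses of the episode given $X_h$. So Lemma 2 applies to $G_t$, and it gives

$$\big\|\mathbb E_t[\hat\ell_{t,h}]-\Lambda_h^{1/2}\theta_{t,h}\big\|\le3B\sqrt\lambda,\qquad\mathbb E_t\|\hat\ell_{t,h}\|^2\le\frac{H^3dN^2}\gamma\le N^5. \tag{13}$$

Fix a policy $\pi$ and a covered state $x\in\mathcal X_h$. The decision vectors $\xi(x,a)$ have norm at most $N$. The be-the-leader lemma (Cesa-Bianchi and Lugosi, 2006, Lemma 3.1) says that minimizing the cumulative loss including the current round does at least as well as any fixed decision. Apply it with $-Z/\eta$ as an initial loss vector, where $Z$ is standard Gaussian, and average over $Z$. This gives

$$\sum_t\big(\xi(x,p_{t+1})-\xi(x,\pi)\big)^\top\hat\ell_{t,h}\le\frac{2N\sqrt d}\eta .$$

Two Gaussian laws with identity covariance whose means differ by $\eta\hat\ell_{t,h}$ are within $\eta\|\hat\ell_{t,h}\|/2$ in total variation. Hence, whatever the signs of the estimates,

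$$\big(\xi(x,p_t)-\xi(x,p_{t+1})\big)^\top\hat\ell_{t,h}\le\eta N\|\hat\ell_{t,h}\|^2 .$$

Add these inequalities, take expectations, and use (13):

$$\mathbb E\sum_t\big(Q^{p_t}_{\ell_t}(x,p_t)-Q^{p_t}_{\ell_t}(x,\pi^\circ)\big)\le\big(2N\sqrt d+N^6\big)\sqrt T+6NB\sqrt\lambda\,T .$$

At uncovered states the left-hand side is zero. The state distribution of $\pi^\circ$ does not depend on $t$. We can therefore average over it, sum over the layers and use (3) to get

$$\mathbb E\sum_t\big(J(p_t,\ell_t)-J(\pi^\circ,\ell_t)\big)\le N^7\sqrt T+\varepsilon T .$$

Replacing $\pi^\circ$ by $\pi$ costs at most $\varepsilon T$, by Theorem 1. The probes cost at most $\gamma HT=\varepsilon T$. This proves the first bound.

For the second bound, Theorem 3 below gives $HT_0\le N^{k+2}$ for an absolute constant $k$. Take $c=1/(k+16)$. If $\varepsilon=1$, the claim follows from $R_T\le HT$. Otherwise $N=16\sqrt2\,T^c$, so both $N^{k+2}$ and $N^7\sqrt T$ are $O(T^{1-c})$. ∎

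### 3.3 Running time

We use the usual real-number model, in which random draws have unit cost and standard matrix operations have polynomial cost. To make the running time deterministic, we stop Algorithm 1 if a stage exceeds $N^2$ passes or a calibration exceeds $N^4/\alpha^2$ updates. In that case the learner plays $\pi_0$ from then on. Lemma 1 and the determinant argument above show that this never happens when all estimates are accurate.

**Theorem 3.** *There is an absolute constant $k$ such that Algorithm 1 can be run with at most $N^k\log^2(e/\delta)$ episodes, oracle calls and operations, and with all estimates accurate with probability at least $1-\delta/2$. Each later round of Algorithm 2 takes $H\cdot\mathrm{poly}(d)$ oracle calls and operations.*

*Proof.* Every policy we use is described by the matrices $\Lambda_h$ and at most one vector per layer. Executing it at a state requires a barycentric spanner, one coverage check and at most one further oracle call. This proves the statement about Algorithm 2. It also shows that each episode of Algorithm 1 has polynomial cost.

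The number of passes, the number of calibration updates and the number of tests are all polynomial in $N$. So is the cost of evaluating $\psi$ at a state. Each pass makes $m=\mathrm{poly}(N)\log(e/\delta)$ calls to Plan. In total, $\mathrm{poly}(N)\log(e/\delta)$ scalar means are estimated.

Each mean is estimated from fresh independent episodes, to an accuracy that is inverse polynomial in $N$. The averaged variables are polynomially bounded, because

$$\|\xi\|\le\frac2{\sqrt\lambda},\qquad\|K\|\le\frac{2N^2}{\sqrt\lambda},\qquad|G_y|\le N,\qquad\|\psi\|\le\frac{N^4}{\alpha}.$$

By Hoeffding's inequality and a union bound, $\mathrm{poly}(N)\log(e/\delta)$ episodes per estimate suffice. ∎

## 4 Efficient learning with a fixed loss function

The same covers solve the classical reinforcement learning problem under (1). Suppose that the loss at each step is a random number in $[0,1]$. Its conditional mean, given the past and the current pair $(x,a)$, is $\ell(x,a)$ for a fixed unknown realizable $\ell$. As before, the learner sees only the total loss $G$ of each episode.

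After running Algorithm 1, construct a restricted policy $\hat\pi$ backwards. For $h=H,\dots,1$, probe layer $h$ with continuation $\hat\pi$, and compute an estimate $w_h$ within $\alpha$ of $\mathbb E[KG]$. At covered states of layer $h$, let $\hat\pi$ minimize $\xi(x,a)^\top w_h$.

**Theorem 4.** *This algorithm uses $\mathrm{poly}(d,H,B,1/\varepsilon,\log(1/\delta))$ episodes, oracle calls and operations. With probability at least $1-2\delta$, its output satisfies*

$$J(\hat\pi,\ell)\le\min_\pi J(\pi,\ell)+2\varepsilon .$$

When the actions are listed explicitly, the oracle is a scan of the list. The running time is then also polynomial in the number of actions, and no oracle is needed.

*Proof.* By Theorems 1 and 3 and the Hoeffding–Azuma inequality, the stated resources suffice for exploration to succeed and for all $w_h$ to be accurate, with probability at least $1-2\delta$.

Let $\theta_h$ represent $Q^{\hat\pi}_\ell$ on layer $h$. Lemma 2 gives

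$$\|w_h-\Lambda_h^{1/2}\theta_h\|\le\alpha+3B\sqrt\lambda\le2\alpha .$$

So at a covered state, no action improves on that of $\hat\pi$ by more than $4N\alpha$ in $Q^{\hat\pi}_\ell$. For every policy $\pi$, identity (3) now gives

$$J(\hat\pi,\ell)-J(\pi^\circ,\ell)\le4HN\alpha\le\varepsilon .$$

Theorem 1 completes the proof. ∎

## 5 Conclusions and open problems

We have shown that linearity of all action-value functions, together with an offline optimization oracle, suffices for polynomial-time learning in an unknown MDP. This holds with non-oblivious losses and full bandit feedback. The generative model that geometric resampling needed in this setting can be replaced by ordinary episodes. The step that avoids a search over the unknown parameters is Lemma 1. It produces vectors near a hidden subspace, on a hidden set of states, without identifying either.

The main open problem is the rate. The constant $c$ given by our proof is very small, and we have not tried to optimize it. We do not expect a separate exploration phase to give $\sqrt T$ regret, which is attainable in linear MDPs. Reaching that rate under (1) would probably require calibrating the weights while the regret is being minimized.

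Two further questions concern the assumptions. Our bounds are polynomial in $B$, and it would be useful to make this dependence logarithmic. We have also assumed that (1) holds exactly, and the amount of approximation error that an efficient algorithm can tolerate remains to be determined.
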